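# Projective Methods on Linear Programs with Unbounded Optimal Sets: An Exact Line Search Can Prevent Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund's weighted projective algorithms for linear programming were analyzed under the assumption that the optimal set is bounded. We determine what happens when this assumption is dropped and the others are kept.

The main result is that the algorithm with an exact line search need not converge in objective value, even when the optimal value is known. For every sufficiently large $m$ and every vector of $m$ positive weights, we construct a rational linear program with three variables and $m$ rows, and an open set of starting points, from which the optimality gap never falls below 99% of its initial value. An explicit instance is given for equal weights. We also show that the version with objective bound updates, if started from an inexact bound, fails on every problem with an unbounded optimal set and a nonconstant objective.

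In contrast, when the optimal value is known, the fixed-step algorithm and a safeguarded line search need no boundedness assumption. Both retain the iteration bound $O(L/\bar w)$, where $L$ is the size of the input and $\bar w$ is the smallest normalized weight.

## I. Introduction

The aim of this paper is to find out how far the linear programming results of Freund [5] extend beyond problems with bounded optimal sets. Those results concern the problem

$$\text{LP:}\qquad \text{maximize } c^Tx\quad\text{s.t.}\quad Ax\le b,\quad Mx=g,$$

and the potential function

$$F(x)=\ln(U-c^Tx)-\sum_{i=1}^m w_i\ln(b_i-A_ix).$$

The weights $w_i$ are positive and sum to one, and $U$ is an upper bound on the optimal value $U^*$. Algorithm 1 of [5] takes $U=U^*$. Algorithm 2 updates $U$ in the manner of Todd and Burrell [13]. Each can be run with a fixed step or with an exact line search on $F$. With equal weights they reduce to methods of Karmarkar [9] and Gay [6].

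### The Boundedness Assumption

Each step lowers $F$ by at least a constant multiple of $\bar w=\min_i w_i$. If the optimal set is bounded, this decrease forces the gap $U-c^Tx$ to zero. Freund calls boundedness his "most troublesome assumption" and points out that earlier projective methods [1], [6], [9] share it.

The excluded case is common. Haeser, Hinder and Ye [7] found no strictly feasible point in 64 of 95 NETLIB problems, and the dual of such a problem has an unbounded optimal set. One can avoid the issue by changing the problem, through a large artificial bound or a self-dual embedding [18]. Our question is whether the algorithms themselves need the assumption. The fact that $F$ is unbounded below at a fixed gap does not settle this, as Section VI will show.

### Failure of the Line Search

Anstreicher [2] and Powell [12] gave problems on which Karmarkar's algorithm converges slowly. We give problems on which Algorithm 1 with an exact line search does not converge at all. In Section III the weights are equal, the objective is to minimize $x_1$, the optimal value is $0$, and the iterates are

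$$x^k=(1,\ (-1)^k,\ 5^k).$$

This behavior is stable under perturbation of the starting point.

Section IV shows that no weight vector is immune once $m$ exceeds an absolute constant. The problem constructed there depends on the weights. Apart from the trivial last row required in [5], it has no redundant inequality, and the two heaviest inequalities are exactly those active on the whole optimal set. So the failure occurs even when the weights favor the right constraints, which is the use proposed for them in [5].

The closest earlier example known to us is that of Mascarenhas [10], who used a symmetric zigzag to defeat affine scaling with steps of 0.999 of the way to the boundary. Hall and Vanderbei [8] had exhibited oscillating dual estimates for fractions above 2/3. We borrow the idea of a period-two oscillation. In those examples the steplength is prescribed. Here it minimizes the potential function of a polynomial-time method.

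### Unknown Optimal Value

Section V treats Algorithm 2. Its update is triggered by a strictly feasible dual solution, and it is a standard fact that none exists when the optimal set is unbounded. We show that, from an inexact bound, the objective values then stay a positive distance from $U^*$, unless the objective is constant.

### Step Rules That Need No Boundedness

In Section VI we prove that Algorithm 1 with its fixed step reaches a gap of $\varepsilon$ in

$$O\big(L/\bar w+\ln(1/\varepsilon)/\sqrt{\bar w}\big)$$

iterations, whether or not the optimal set is bounded. A simple cap on the step also repairs the line search.

For equal weights, convergence is to be expected from the work of Tsuchiya and Muramatsu [11], [16] on step fractions up to 2/3. Our contribution is that the iteration bound of [5] survives, for all weights. Two ideas in the proof come from the affine scaling literature: uniform bounds on weighted least-squares solutions [14], [17], and Tsuchiya's use of a potential function that omits the large slacks [15].

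### Notation

The vector of ones is $e$. Products and quotients of vectors are taken componentwise. We write $\langle \xi,\eta\rangle=\sum_i w_i\xi_i\eta_i$, $\|\xi\|^2=\langle\xi,\xi\rangle$, and $w(I)=\sum_{i\in I}w_i$. A point is *interior* if $Ax<b$ and $Mx=g$. A superscript $+$ refers to the next iterate. Arithmetic is exact.

## II. The Algorithms in Normalized Slack Space

We keep assumptions (6.1a)–(6.1e) of [5]. Thus a bound $U\ge U^*$ and an interior point are given, $A$ has full column rank, $M$ has full row rank, and the last inequality is $0^Tx\le1$. We also suppose that the objective is not constant on the feasible set, so that $c^Tx<U$ at interior points. Throughout the paper, either $U=U^*$ or the optimal set is unbounded.

We first recall the iteration. At an interior point $x$ with slack $s=b-Ax$, put

$$y=A^T(w/s),\qquad \tilde A=A-sy^T,\qquad \tilde c=c-(U-c^Tx)y,\qquad \xi(d)=-(\tilde Ad)/s .$$

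Let $\hat d$ maximize $\tilde c^Td-\frac12\|\xi(d)\|^2$ subject to $Md=0$. This is the vector $\tilde G\tilde c$ of [5]. Let $d$ be the positive multiple of $\hat d$ with $\|\xi(d)\|^2=\bar w/(1-\bar w)$.

- The *fixed step* moves to $x+.42\,d/(1+.42\,y^Td)$.
- The *exact line search* minimizes $F(x+\delta d)$ over $\delta\ge0$.

Before stepping, Algorithm 2 lowers $U$ if and only if

$$\max_i\ \xi_i(\hat d)<U-c^Tx. \tag{2.1}$$

Following Bayer and Lagarias [3], we divide the slacks by the gap. Define

$$V=\{bx_0-Ax : x_0\in\mathbb R,\ Mx=gx_0\},\qquad \gamma(bx_0-Ax)=Ux_0-c^Tx,\qquad H=\{\eta\in V:\gamma(\eta)=1\}.$$

The linear functional $\gamma$ is well defined because $bx_0-Ax$ determines $(x_0,x)$. The map

$$x\mapsto\sigma=s/(U-c^Tx)$$

is a projective bijection from the interior points onto the positive vectors of $H$. The gap is $1/\sigma_m$, and $F=-\sum_i w_i\ln\sigma_i$.

Let $\Delta$ minimize $\|\eta/\sigma\|$ over $\eta\in H$, and put

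$$q=\Delta/\sigma,\qquad r=e-q,\qquad \mu=\|q\|^2\in(0,1].$$

The optimality condition for $\Delta$ is

$$\langle q,\eta/\sigma\rangle=\mu\,\gamma(\eta)\qquad\text{for all }\eta\in V. \tag{2.2}$$

In particular $\langle q,e\rangle=\mu$ and $\langle q,r\rangle=0$. The vector $r$ is the projection of $e$ onto $(H-H)/\sigma$. Hence $\sigma r$ is the Newton direction for $\sum_i w_i\ln\sigma_i$ on $H$.

**Lemma 2.1.**

(i) $q_{\max}\ge1$ and $q_{\min}\le0$.

(ii) The test (2.1) fails.

(iii) Both step rules have the form $\sigma^+=\sigma u$, where $u=e+ar$ and $a>0$. The exact line search chooses $a$ to maximize $\sum_i w_i\ln(1+ar_i)$, provided a maximizer exists.

(iv) Let $D=\|q-\mu e\|$. The fixed step satisfies

$$u_{\min}\ge.58,\qquad a\le\tfrac32u_{\min},\qquad .4\sqrt{\bar w}\le aD\le1.1\sqrt{\bar w}.$$

*Proof.* (i) If $q_{\max}<\lambda<1$, then $\lambda\sigma-\Delta$ is a positive vector of $V$ on which $\gamma$ is negative. It yields a feasible point with $c^Tx>U$, which is impossible.

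Next, there is a nonzero $v\in V$ with $v\ge0$ and $\gamma(v)=0$. If $U=U^*$, take the slack of an optimal solution. Otherwise take $v=-Ad'$ for a ray $d'$ of the optimal set. By (2.2), $\langle q,v/\sigma\rangle=0$, so $q_{\min}\le0$.

(ii) The space $V$ is the direct sum of the line through $s$ and $A(\ker M)$. Hence $\xi(\cdot)$ maps $\ker M$ bijectively onto $\{\xi:\sigma\xi\in V,\ \langle\xi,e\rangle=0\}$. For $d'\in\ker M$,

$$\tilde c^Td'=-\gamma(s\,\xi(d'))=-(U-c^Tx)\langle q,\xi(d')\rangle/\mu .$$

It follows that $\xi(\hat d)=(U-c^Tx)(\mu e-q)/\mu$. So (2.1) says that $q_{\min}>0$, contrary to (i).

(iii) and (iv) By (i), $D>0$. We have $.42\,\xi(d)=\theta(\mu e-q)$, where

$$\theta=\frac{.42}{D}\sqrt{\frac{\bar w}{1-\bar w}}.$$

Proposition 2.2 of [5] states that $\langle\xi,e\rangle=0$ and $\|\xi\|^2\le\bar w/(1-\bar w)$ imply $|\xi_i|\le1$. Thus $\theta|q_i-\mu|\le.42$ for all $i$. With (i), this gives $\theta(1-\mu)\le.42$ and $\theta\mu\le.42$, so $\theta\le.84$.

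The slack after the fixed step is a positive multiple of $\sigma(e+\theta(\mu e-q))$. Dividing by its $\gamma$-value gives $\sigma^+=\sigma(e+ar)$, with

$$a=\frac{\theta}{1-\theta(1-\mu)},\qquad u_i=\frac{1-\theta(q_i-\mu)}{1-\theta(1-\mu)}.$$

Therefore $u_i\ge.58$, $a/u_i\le.84/.58<3/2$, and $\theta\le a\le\theta/.58$. Since $\bar w\le1/2$, (iv) follows.

The map $x\mapsto\sigma$ and its inverse preserve segments. So the line search ranges over the positive vectors $\sigma(e+ar)$ with $a\ge0$. The function to be maximized has derivative $\|r\|^2>0$ at $a=0$. ∎

We shall use the following theorem of Ben-Tal and Teboulle [4]; see also [17]. A positively weighted least-squares solution of a linear system of full column rank is a convex combination of the solutions of its nonsingular square subsystems.

**Proposition 2.1.** There is a number $\chi\ge1$, depending only on $(A,b,M,g,c,U)$, such that at every interior point

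$$|q_i|\le\chi/\sigma_i\qquad\text{and}\qquad |q_i|\le\chi\sigma_i/\bar w .$$

For rational data of bit length $L$, one can take $\ln\chi=O(L)$.

*Proof.* The vector $\Delta$ minimizes a weighted sum of squares on $H$. By (2.2), the vector $\pi=wq/(\mu\sigma)$ lies in

$$H^*=\{\pi:\pi^T\eta=\gamma(\eta)\text{ for all }\eta\in V\}.$$

It minimizes $\sum_i\sigma_i^2\pi_i^2/w_i$ there, since $\sigma^2\pi/w=\Delta/\mu\in V$.

So $\Delta$ and $\pi$ are convex combinations of basic solutions, feasible or not, of $H$ and $H^*$ respectively. Let $\chi\ge1$ bound the absolute values of the entries of all these basic solutions. Both inequalities follow, and Cramer's rule gives the size estimate. ∎

## III. A Cycling Example with Equal Weights

Consider the following problem with $m=513$ rows:

$$\begin{array}{lll}
\text{maximize}&-x_1\\
\text{s.t.}&2x_1\pm x_2\ge0&\text{(135 copies of each)}\\
&15x_1\pm8\sqrt3\,x_2\ge-1&\text{(one copy of each)}\\
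&x_3\ge0&\text{(240 copies)}\\
&0^Tx\le1 .
\end{array}\tag{3.1}$$

Its optimal value is $0$, attained on the half-line $\{(0,0,x_3):x_3\ge0\}$.

**Theorem 3.1.** Apply Algorithm 1 to (3.1) with equal weights and an exact line search. From $x^0=(1,1,1)$ the iterates are $x^k=(1,(-1)^k,5^k)$. From every starting point in some neighborhood of $(1,1,1)$, the gap converges to $1$.

**Remark 3.1.** If $x_3$ and its rows are deleted, the optimum is unique and the algorithm converges. The variable $x_3$ does not affect the Newton direction in the other variables. It only rewards long steps in the line search.

The proof uses a reduction to the plane, which we state in the generality needed for Section IV. Divide the rows into a nonempty set $R$ of *ray rows* and the remaining *planar rows*, with row $m$ planar. Attach to each row an affine function $\ell_i(p)=\beta_i+\kappa_it+\nu_ih$ of $p=(t,h)$, subject to:

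(3.2a) $\ell_m=1+\nu_mh$ with $\nu_m>0$.

(3.2b) $\nu_i\ge0$ for all $i$, and $\nu_i=0$ for $i\in R$.

(3.2c) Two of the planar rows have $\nu_i=0$, $\beta_i>0$, and coefficients $\kappa_i$ of opposite signs.

The associated linear program is to maximize $-x_1$ subject to

$$s_i(x)=\beta_ix_1+\kappa_ix_2+\frac{\nu_i}{\nu_m}(1-x_1)+\mathbf 1_{R}(i)\,x_3\ \ge0,\qquad i=1,\dots,m. \tag{3.3}$$

Here $s_m=1$, and the constraint matrix has rank three. The rows in (3.2c) force $x_1\ge0$, and they force $x_2=0$ when $x_1=0$. Hence $U^*=0$ and the optimal set is $\{(0,0,x_3):x_3\ge0\}$.

Introduce coordinates $(t,h,z)$ by

$$x=(1,t,z)/(1+\nu_mh).$$

Then $\sigma_i=\ell_i(p)$ for planar rows, and $\sigma_i=z+\ell_i(p)$ for ray rows.

Let $\phi=\sum_{i\notin R}w_i\ln\ell_i$, and let $d(p)$ be its Newton direction. Define the *planar map*

$$T(p)=p+a(p)d(p),\qquad a(p)=\arg\max_{a>0}\ \big\{\phi(p+a\,d(p))+w(R)\ln(1+a)\big\}. \tag{3.4}$$

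The function in braces has a negative second derivative. So wherever the Hessian of $\phi$ is nonsingular and $a(p)$ exists, $T$ is locally smooth in $p$ and in the coefficients of the rows. A common rescaling of the weights does not change $T$.

An *attracting cycle* is a pair of points exchanged by $T$ at which the Jacobian of $T^2$ has spectral radius below one. Orbits that start close enough to such a cycle stay close and converge to it. By the implicit function theorem, an attracting cycle persists under small changes of any parameters on which $T$ depends smoothly.

**Proposition 3.1.** Apply Algorithm 1 with an exact line search to (3.3).

(i) If $\ell_i=0$ for all $i\in R$, the iteration is $(p,z)\mapsto(T(p),(1+a(p))z)$.

(ii) Suppose $T$ has an attracting cycle, and fix a neighborhood of it. There is a nonempty open set of interior starting points from which every line search has a unique solution, $p^k$ stays in that neighborhood, and $z^k\to\infty$.

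*Proof.* Put $\zeta=1/z$, and write a direction in $(p,z)$ as $(d,\rho z)$. The relative changes in the normalized slacks are

$$r_i=\frac{\nabla\ell_i^Td}{\ell_i}\quad(i\notin R),\qquad r_i=\frac{\rho+\zeta\nabla\ell_i^Td}{1+\zeta\ell_i}\quad(i\in R).$$

By Lemma 2.1, the algorithm chooses $(d,\rho)$ to minimize $\|e-r\|$. It then solves $\sum_iw_ir_i/(1+ar_i)=0$ for $a$. If $\zeta=0$, or if $\ell_i=0$ on $R$, the solution is $\rho=1$, $d=d(p)$, $a=a(p)$. This proves (i).

At $\zeta=0$ the least-squares problem is nonsingular, and the equation for $a$ has a nonzero derivative. Hence the iteration

$$(p,\zeta)\mapsto\big(p+ad,\ \zeta/(1+a\rho)\big)$$

extends smoothly across $\zeta=0$ near the cycle. On $\zeta=0$ its Jacobian is block triangular. The diagonal blocks are the Jacobian of $T$ and the number $1/(1+a)\in(0,1)$. So the cycle, placed at $\zeta=0$, is attracting for the extended map. Nearby points with $\zeta>0$ form the required set. ∎

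*Proof of Theorem 3.1.* Up to positive scaling of rows, (3.1) has the form (3.3) with $\nu_m=16$ and $\ell_i=0$ on $R$. Rescale all weights to one. Then $w(R)=240$ and

$$\phi(t,h)=135\ln(4-t^2)+\ln\big(4(1+h)^2-3t^2\big)+\ln(1+16h).$$

Put $K=-\nabla^2\phi$. At $p=(1,0)$,

$$\nabla\phi=\begin{pmatrix}-96\\24\end{pmatrix},\qquad K=\begin{pmatrix}192&-48\\-48&312\end{pmatrix},\qquad \partial_tK=\begin{pmatrix}800&-624\\-624&720\end{pmatrix}.$$

Thus $d=(-\frac12,0)$. The step $a=4$ leads to $p^+=(-1,0)$, where the gradient is $G=(96,24)$. Since $G^Td+240/5=0$, this step is the maximizer in (3.4).

Because $\phi$ is even in $t$, the map $T$ commutes with $P=\operatorname{diag}(-1,1)$. So it exchanges $(1,0)$ and $(-1,0)$. Proposition 3.1(i) now gives the formula for $x^k$.

It remains to show that the cycle is attracting. Differentiating $Kd=\nabla\phi$, and using the symmetry of third derivatives, gives

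$$\delta d=-\delta p+\tfrac12K^{-1}(\partial_tK)\,\delta p .$$

Therefore $\delta p^+=J\,\delta p+d\,\delta a$, where

$$J=-3I+2K^{-1}\partial_tK=\frac1{75}\begin{pmatrix}347&-417\\-212&57\end{pmatrix}.$$

The line search condition is $\nabla\phi(p^+)^T(p^+-p)+240a/(1+a)=0$. On the cycle, $\nabla^2\phi(p^+)(p^+-p)=4G$. The differential of the condition is thus

$$G^T(5\,\delta p^+-\delta p)+\tfrac{48}5\,\delta a=0 .$$

Solving gives $\delta a=\frac{31}4\delta t-\frac{271}{24}\delta h$. The Jacobian of $PT$ at its fixed point $(1,0)$ is consequently

$$\begin{pmatrix}-451/600&-103/1200\\-212/75&19/25\end{pmatrix}.$$

Its characteristic polynomial is $\lambda^2-\frac1{120}\lambda-\frac{293}{360}$. This is negative at $0$ and positive at $\pm1$, so both eigenvalues lie in $(-1,1)$. Since $T^2=(PT)^2$, the cycle is attracting. For nearby starting points $h^k\to0$, and the gap $1/(1+16h^k)$ tends to $1$. ∎

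**Remark 3.2. Karmarkar's canonical form.** The iteration of Lemma 2.1 depends only on $V$, $\gamma$ and $w$. With equal weights, the points $\sigma^k/e^T\sigma^k$ are Karmarkar's iterates for minimizing $\gamma$ on $\{\eta\in V:\eta\ge0,\ e^T\eta=1\}$. In our example the optimal face of this bounded problem is a segment, and the iterates converge to its endpoint with $\eta_m=0$. So Karmarkar's algorithm with an exact line search can converge, from an open set of starting points, to a solution that is not strictly complementary.

## IV. Cycling for Arbitrary Weights

**Theorem 4.1.** There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and let $w\in\mathbb R^m$ be positive with $e^Tw=1$. Then there is a rational linear program with three variables and $m$ rows, satisfying the assumptions of Section II, such that:

(i) The optimal set is a half-line, and each of the first $m-1$ rows defines a different facet.

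(ii) Exactly two rows are active on the whole optimal set. They carry the two largest of the weights $w_1,\dots,w_{m-1}$.

(iii) From every starting point in a nonempty open set, Algorithm 1 with an exact line search generates an infinite sequence with $F(x^k)\to-\infty$ and

$$U^*-c^Tx^k\ \ge\ .99\,(U^*-c^Tx^0)\qquad\text{for all }k.$$

The construction sorts the rows by weight. The heavy rows form the two sides of a wide strip, whose barrier is nearly quadratic in $t$. The middle rows are ray rows. They make the line search take about twice the Newton step, so that $t$ oscillates. The three lightest rows hold $h$ in place. The ratios among these three weights are arbitrary, so the estimates must be uniform in those ratios.

Let $\tau_1=1$, and define $\tau_2,\tau_3$ by

$$9\tau_2-\tfrac{31}{441}\tau_3=\tfrac3{16},\qquad 9\tau_3-\tfrac{31}{441}\tau_2=\tfrac7{36}. \tag{4.1}$$

The coefficient matrix has a positive inverse, so $\tau_2,\tau_3>0$. The larger of the two is at most $\frac7{36}\big/\big(9-\frac{31}{441}\big)<\frac1{45}$.

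Given positive weights $w_1\le w_2\le w_3$, put $\lambda_i=w_1/w_i$. Define the *light rows*

$$\ell_1=5-t+h,\qquad \ell_2=11-10t+\lambda_2\tau_2h,\qquad \ell_3=11+10t+\lambda_3\tau_3h .$$

Given $W_+,W_->0$, put

$$\delta_\pm=\frac{(1/W_++1/W_-)^{-1/2}}{W_\pm}\ \le\ W_\pm^{-1/2},\qquad \psi(t)=W_+\ln(1+\delta_+t)+W_-\ln(1-\delta_-t).$$

Then

$$\psi'(t)=\frac{-t}{(1+\delta_+t)(1-\delta_-t)}. \tag{4.2}$$

**Proposition 4.1.** There is an absolute constant $\eta_0\in(0,\frac12)$ with the following property. If $w_3,\delta_+,\delta_-\le\eta_0$, then the map (3.4) with

$$\phi=\psi(t)+\sum_{i=1}^3w_i\ln\ell_i,\qquad w(R)=3,$$

has an attracting cycle in the region $|h|<1$.

*Proof.* Write $d=(d_t,d_h)$ and $r_i=(\kappa_id_t+\lambda_i\tau_id_h)/\ell_i$. The two Newton equations, the second divided by $w_1$, and the line search condition are

$$\psi'(t)+\psi''(t)d_t+\sum_{i=1}^3\frac{w_i\kappa_i(1-r_i)}{\ell_i}=0, \tag{4.3a}$$

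$$\sum_{i=1}^3\frac{\tau_i(1-r_i)}{\ell_i}=0, \tag{4.3b}$$

$$\psi'(t+ad_t)\,d_t+\sum_{i=1}^3\frac{w_ir_i}{1+ar_i}+\frac3{1+a}=0. \tag{4.3c}$$

Use (4.2) to define $\psi'$, and regard $\lambda_2,\lambda_3,w_1,w_2,w_3,\delta_+,\delta_-$ as independent parameters, with $\lambda_1=1$. The equations remain smooth when parameters vanish. We first study the compact set of parameter values

$$(\lambda_2,\lambda_3)\in[0,1]^2,\qquad w_1=w_2=w_3=\delta_+=\delta_-=0. \tag{4.4}$$

For these values, (4.3a) gives $d_t=-t$, and (4.3c) gives $a=\sqrt{1+3/t^2}$. Hence

$$t^+=t-\operatorname{sgn}(t)\sqrt{t^2+3}.$$

This map exchanges $1$ and $-1$, with $a=2$ and derivative $\frac12$ at both points.

With $h=0$ and $d=(-t,0)$, the light rows have the following values.

| $t$ | $\ell_i$ | $r_i$ | $(1-r_i)/\ell_i$ | $4r_i-1$ |
|---|---|---|---|---|
| $1$ | $4,\ 1,\ 21$ | $\frac14,\ 10,\ -\frac{10}{21}$ | $\frac3{16},\ -9,\ \frac{31}{441}$ | $0,\ 39,\ -\frac{61}{21}$ |
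| $-1$ | $6,\ 21,\ 1$ | $-\frac16,\ -\frac{10}{21},\ 10$ | $\frac7{36},\ \frac{31}{441},\ -9$ | $-\frac53,\ -\frac{61}{21},\ 39$ |

By (4.1), equation (4.3b) holds with $d_h=0$ at both points. So $(1,0)$ and $(-1,0)$ form a cycle.

Put $\omega_i=\lambda_i\tau_i^2/\ell_i^2$. Differentiating (4.3b) in $h$ gives $\sum_i\omega_i(2r_i-1-\partial_hd_h)=0$. Therefore

$$\frac{\partial h^+}{\partial h}=1+2\,\partial_hd_h=\frac{\sum_i\omega_i(4r_i-1)}{\sum_i\omega_i}.$$

At either point, rows 2 and 3 contribute at most $(39+3/441)/45^2<1/50$ to the numerator in absolute value. Also $\omega_1=1/16$ at $t=1$, and $\omega_1=1/36$ at $t=-1$. The two derivatives are therefore bounded in absolute value by

$$\tfrac{16}{50}\qquad\text{and}\qquad\tfrac53+\tfrac{36}{50},$$

whose product is less than $4/5$.

Since $t^+$ does not depend on $h$, the Jacobian of $T^2$ is triangular. One eigenvalue is $1/4$, and the other has modulus below $4/5$. The cycle is thus attracting for all parameters in (4.4).

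At these parameters and on the cycle, the Jacobian of (4.3) with respect to $(d_t,d_h,a)$ is also triangular. Its diagonal entries are $-1$, $-\sum_i\omega_i$ and $-4/3$, all nonzero. So (4.3) defines $T$ locally as a smooth function of $p$ and the parameters.

Each point of (4.4) therefore has a neighborhood in which an attracting cycle persists, with $|h|<1$, $a>0$ and all slacks positive. By compactness, the union of these neighborhoods contains $[0,1]^2\times[0,\eta_0]^5$ for some $\eta_0\in(0,\frac12)$.

For parameters that come from positive weights, strict concavity shows that this local solution of (4.3) is the Newton direction and the global maximizer in (3.4). ∎

*Proof of Theorem 4.1.* Choose an integer $N$ with $3/N\le\eta_0$ and $(3N)^{-1/2}\le\eta_0$. Put $m_0=2N^2+N+4$. Relabel the rows so that $w_1\le\dots\le w_{m-1}$.

*Step 1. Assigning the rows.* Rows 1, 2, 3 are the light rows, and $R=\{4,\dots,N+3\}$. Divide rows $N+4,\dots,m-1$ into sets $S_+$ and $S_-$, each of at least $N^2$ rows, with $m-1\in S_+$ and $m-2\in S_-$.

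Rescale the weights so that $w(R)=3$. Then $w_3\le3/N$ and $W_\pm:=w(S_\pm)\ge3N$. Give each row of $S_\pm$ the function $1\pm\delta_\pm t$, and for the moment set $\ell_m=1$. Row $m$ then contributes nothing to $\phi$, whatever its weight. Proposition 4.1 provides an attracting cycle in $|h|<1$.

The weights are now fixed. The cycle survives every sufficiently small change in the coefficients of the planar rows.

*Step 2. Separating the rows.* Choose $h_0\ge2m$ so large that the light rows are positive whenever $-1/\delta_+\le t\le1/\delta_-$ and $h\ge h_0-2m$. This is possible because their $h$-coefficients are positive.

Number the rows of each set $S_\pm$ by $j=0,1,\dots$, assigning $j=0$ to rows $m-1$ and $m-2$. For a small $\delta\in(0,1/200)$, replace the function of the $j$th row by

$$1\pm\delta_\pm t+\delta\big(j(h-h_0)+j^2\big),$$

and set $\ell_m=1+\delta h$. For $i\in R$, set $\ell_i=t_i^2-2t_it$, with distinct rationals $t_i\in(0,1)$. Conditions (3.2) now hold.

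For small $\delta$, each row other than $m$ is the only row with zero slack at some feasible point:

- For the light rows, take $(t,h)=(0,-5)$, $(1.1,0)$ and $(-1.1,0)$ respectively, with $z$ large.
- For the $j$th row of $S_\pm$, take $h=h_0-2j$. The added term of the $j'$th row is then $\delta((j'-j)^2-j^2)$, which is smallest only for $j'=j$. Choose $t$ so that the $j$th row vanishes, and take $z$ large.
- For $i\in R$, take $(t,h,z)=(t_i,0,t_i^2)$. Ray row $i'$ then has normalized slack $(t_i-t_{i'})^2$.

These properties and the attracting cycle are stable under small perturbations. We may therefore make all coefficients rational, keeping the zero coefficients zero and keeping $\ell_m=1+\nu_mh$ with $0<\nu_m<1/200$.

*Step 3. Conclusion.* Form the problem (3.3). Statement (i) has been shown. The rows that vanish on the whole optimal half-line are the planar rows with $\nu_i=0$. These are rows $m-2$ and $m-1$, which gives (ii).

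By Proposition 3.1(ii), there is a nonempty open set of starting points from which $z^k\to\infty$, while $p^k$ stays in a compact set on which $|h|<1$ and the planar slacks are positive. Thus $F(x^k)\to-\infty$. The gap is $1/(1+\nu_mh^k)$, so the ratio of any two gaps is at least $199/201>.99$. ∎

**Remark 4.1.** The constant $m_0$ comes from a compactness argument, and we have not estimated it. Nor do we claim that the 513 rows of (3.1) are the fewest possible.

## V. Unknown Optimal Objective Value

If Algorithm 2 starts with $U=U^*$, it coincides with Algorithm 1 by Lemma 2.1(ii). With any other initial bound, no special construction is needed to make it fail.

**Theorem 5.1.** Suppose that the assumptions of Section II hold, the optimal set is unbounded, and the initial bound satisfies $U>U^*$. Run Algorithm 2 with any weights, any interior starting point, and either the fixed step or the exact line search. Then $U$ is never changed, and

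$$\inf_k\,(U^*-c^Tx^k)>0,$$

where the infimum is over all iterates that are defined.

*Proof.* The bound is never changed, by Lemma 2.1(ii). So a single constant $\chi$ in Proposition 2.1 serves for the whole run. If $\sigma_i\le\bar w/\chi$, then $q_i\le1$, and $\sigma_i$ does not decrease in that step.

A fixed step has $u_i\ge.58\ge\bar w$. An exact line search satisfies $\sum_iw_ir_i/u_i=0$. This is equivalent to $\sum_iw_i/u_i=1$, so again $u_i\ge\bar w$. By induction, all the normalized slacks stay at or above

$$\underline\sigma=\min\{\sigma^0_{\min},\ \bar w^2/\chi\}.$$

By duality there is $\pi^*\ge0$ with $U^*-c^Tx=(\pi^*)^Ts$ on the feasible set. The objective is not constant, so $\pi^*\ne0$. Hence

$$U^*-c^Tx^k=(U-c^Tx^k)\,(\pi^*)^T\sigma^k\ \ge\ (U-U^*)\,\underline\sigma\,e^T\pi^*>0 .\qquad∎$$

## VI. Step Rules That Need No Boundedness Assumption

In this section $U=U^*$. Call a step *safe* if $0<a\le\frac32u_{\min}$, or equivalently if

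$$0<a\le\frac1{q_{\max}-1/3}. \tag{6.1}$$

By Lemma 2.1, a safe step has $a\le3/2$, and the fixed step is safe. The *safeguarded line search* minimizes $F$ along the search direction subject to (6.1).

**Theorem 6.1.** Suppose that the assumptions of Section II hold and $U=U^*$. Let the problem data and the starting point be rational, of total bit length $L$, and let $0<\varepsilon<1$. For any weights, and whether or not the optimal set is bounded, Algorithm 1 reaches $U^*-c^Tx\le\varepsilon$ within

(i) $O\big(L/\bar w+\ln(1/\varepsilon)/\sqrt{\bar w}\big)$ iterations with the fixed step;

(ii) $O\big(L/\bar w+\ln(1/\varepsilon)\big)$ iterations with the safeguarded line search.

For $\varepsilon=2^{-O(L)}$, both bounds are the $O(L/\bar w)$ of [5]. The proof rests on two propositions, for which we need some notation.

Let $v$ be the slack of an optimal vertex, so that $v\ge0$, $v_m=1$ and $\gamma(v)=0$. Enlarge $\chi$, keeping $\ln\chi=O(L)$, so that $v_i\le\chi$ and $1/\chi\le\sigma_i^0\le\chi$ for all $i$. At each iterate define

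$$I=\{i:\sigma_i<8\chi\},\qquad E=\|q-\mathbf 1_I\|^2=\sum_{i\in I}w_ir_i^2+\sum_{i\notin I}w_iq_i^2,\qquad f=\sum_i\frac{w_iv_i}{\sigma_i}.$$

Then $f_0\le\chi^2$, and $f\ge\bar w\,(U^*-c^Tx)$ at every iterate.

For $i\notin I$, Proposition 2.1 gives $|q_i|\le1/8$. In a safe step, therefore,

$$\tfrac78\le r_i\le\tfrac98,\qquad 1<u_i\le\tfrac{43}{16}\qquad(i\notin I). \tag{6.2}$$

So $I$ begins as the set of all rows, and a row that leaves it never returns.

**Proposition 6.1.** Along any sequence of safe steps, $\sum_ka_kE_k\le4\ln(33\chi^2)$.

*Proof.* For $u>0$ we have $\ln u\ge u-1-(u-1)^2/(2\min\{1,u\})$. In a safe step this gives

$$\ln u_i\ge ar_i-\tfrac34ar_i^2=ar_iq_i+\tfrac14ar_i^2 .$$

Sum over $I$ with weights $w_i$, and use $\langle q,r\rangle=0$. We obtain

$$\tfrac14aE\le\sum_{i\in I}w_i\ln u_i+\sum_{i\notin I}w_i\,a\big(r_iq_i+\tfrac14q_i^2\big). \tag{6.3}$$

For $i\in I$, we have $\sigma_i^+=\sigma_i+a(\sigma_i-\Delta_i)<22\chi$. So over the whole run the first sum in (6.3) telescopes to at most $\ln(22\chi^2)$.

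For $i\notin I$, (6.2) and Proposition 2.1 give

$$a\big(r_iq_i+\tfrac14q_i^2\big)\le\tfrac{29}{28}\,ar_i|q_i|\le\tfrac{29}{28}(u_i-1)\frac{\chi}{\sigma_i}\le3\chi\Big(\frac1{\sigma_i}-\frac1{\sigma_i^+}\Big).$$

So over the whole run the second sum in (6.3) is at most $3/8$. Finally, $\ln22+3/8<\ln33$. ∎

**Proposition 6.2.** In a safe step,

$$\ln\frac f{f^+}\ \ge\ \frac a4-\frac{a^2E}{u_{\min}\,\bar w}.$$

*Proof.* The numbers $\lambda_i=w_iv_i/(\sigma_if)$ are nonnegative and sum to one. By (2.2), $\sum_i\lambda_ir_i=1$. Hence

$$\frac{f^+}f=\sum_i\frac{\lambda_i}{u_i}=1-a+\sum_i\lambda_i\frac{a^2r_i^2}{u_i}.$$

For $i\notin I$, (6.2) gives

$$a^2r_i^2/u_i=ar_i(1-1/u_i)\le\tfrac98\cdot\tfrac{27}{43}\,a<\tfrac34a .$$

For $i\in I$, we have $r_i^2\le E/\bar w$. The claim follows from $\ln(f^+/f)\le f^+/f-1$. ∎

*Proof of Theorem 6.1.* Suppose the gap exceeds $\varepsilon$ at iterates $0,\dots,N$. Then $f_k\ge\bar w\varepsilon$ at these iterates.

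(i) Put $B=\sqrt{w(I)(1-w(I))}$. The numbers $B$ and $D$ are the norms of the projections of $\mathbf 1_I$ and $q$ onto the orthogonal complement of $e$. Hence $|B-D|\le\sqrt E$. We claim that every fixed step satisfies

$$\frac{\sqrt{\bar w}}{20}\ \le\ B\ln\frac f{f^+}+\frac{20\,aE}{\sqrt{\bar w}}. \tag{6.4}$$

Suppose first that $\sqrt E\le D/2$. Then $D/2\le B\le3D/2$, and Lemma 2.1(iv) gives

$$.2\sqrt{\bar w}\le aB\le1.65\sqrt{\bar w}.$$

Multiplying Proposition 6.2 by $B$, and using $u_{\min}\ge.58$, yields (6.4).

Suppose next that $\sqrt E>D/2$. Then $B\le3\sqrt E$ and $a\sqrt E\ge.2\sqrt{\bar w}$. The latter gives $\sqrt E\le5aE/\sqrt{\bar w}$. Since $a\le3/2$, it also gives $\sqrt E\ge\sqrt{\bar w}/20$. Moreover $\ln(f/f^+)\ge\ln .58>-1$. The right side of (6.4) is therefore at least

$$-3\sqrt E+4\sqrt E\ \ge\ \sqrt{\bar w}/20 .$$

This proves the claim.

As in the proof of Theorem 5.1, a normalized slack below $\bar w/\chi$ cannot decrease. Since $u_{\min}\ge.58$, we have $\sigma_i^k\ge\bar w/(2\chi)$, and so $f_k\le2\chi^2/\bar w$. Thus the numbers $\Lambda_k=\ln(f_k/(\bar w\varepsilon))$ lie in $[0,\Lambda]$, where

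$$\Lambda=\ln\frac{2\chi^2}{\bar w^2\varepsilon}.$$

Because $w(I_k)$ is nonincreasing, the sequence $B_k$ is unimodal. It starts at $0$ and never exceeds $1/2$. Summation by parts gives

$$\sum_{k=0}^{N-1}B_k(\Lambda_k-\Lambda_{k+1})=\sum_{k=1}^{N-1}(B_k-B_{k-1})\Lambda_k-B_{N-1}\Lambda_N\ \le\ \Lambda/2 .$$

Summing (6.4) and applying Proposition 6.1, we find

$$N\le\frac{10\,\Lambda}{\sqrt{\bar w}}+\frac{1600\ln(33\chi^2)}{\bar w}.$$

Since $\ln(1/\bar w)\le1/\sqrt{\bar w}$, this proves (i).

(ii) Because $\langle r,e\rangle=\|r\|^2$, the derivative of $\sum_iw_i\ln(1+ar_i)$ equals $\sum_iw_ir_i^2(1-a/u_i)$. This is positive for $0\le a<1/q_{\max}$. So the safeguarded step has $a\ge1/q_{\max}$. As $q_{\max}\le1+\sqrt{E/\bar w}$, we get

$$1\le a+a\sqrt{E/\bar w}\le\tfrac32a+\tfrac12\,aE/\bar w .$$

Proposition 6.2 and safety give $a\le4\ln(f/f^+)+6aE/\bar w$. Hence

$$1\le6\ln(f/f^+)+10\,aE/\bar w .$$

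Summing over the steps and applying Proposition 6.1,

$$N\le6\ln\frac{\chi^2}{\bar w\varepsilon}+\frac{40\ln(33\chi^2)}{\bar w}.\qquad∎$$

**Remark 6.1.** From any given point, the exact line search lowers $F$ at least as much as either rule in Theorem 6.1. Yet on the problems and starting points of Theorem 4.1 it never closes more than one percent of the gap, while those two rules converge. Without a bounded optimal set, a larger potential decrease is therefore no justification for replacing a step.
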